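\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\wL}{\widehat{\mathcal L}_n}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathsf d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact smoothing thresholds for the weight functions in robust functional canonical correlation analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

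\begin{abstract}
We determine how much smoothing the robust canonical correlation estimators of Boente and Kudraszow need in order to recover the weight functions themselves. Take a Student $M$-scatter association, the second derivative penalty and a deterministic smoothing parameter $\tau_n\to0$. Consider all laws with uniformly nondegenerate projections, a unique and smooth first canonical pair, and a finite moment of order $q$; neither ellipticity nor a gap below the first association is assumed. The estimated weights converge almost surely in norm under all these laws if and only if $\tau_n$ is at least of order $n^{-5q/(5q+2)}$ when $0<q<2/5$, is at least of order $n^{-1/2}(\log n)^{2/5}$ when $q=2/5$, and passes a series test with boundary $(\log\log n/n)^{1/2}$ when $q>2/5$. Without a moment condition, no such sequence works. The counterexamples can be taken to be arbitrarily small contaminations of Gaussian laws.
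\end{abstract}

\section{Introduction}

When two curves are recorded on each individual, canonical correlation analysis summarizes their dependence through a pair of weight functions. These functions are plotted and interpreted, so it matters whether their shape is estimated consistently. Some regularization is unavoidable, and \citet{LMS} supplied it through a roughness penalty multiplied by a smoothing parameter $\tau_n$. For covariance based procedures, \citet{Cup} obtained limit distributions at a fixed level of regularization, \citet{FBG} gave a sufficient rate of decay of that level in the kernel setting, and \citet{Lian} derived rates for the weights under conditions on the covariance operators.

Covariances are sensitive to atypical curves. Robust association measures were used instead by \citet{ACF} for vectors, and by \citet{ABK} for curves projected on a sieve. \citet{BK} combined robust co-association and scale measures with a roughness penalty and proved that the resulting estimators are strongly consistent. Their theorem leaves room for improvement in three respects.

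First, it gives convergence in the sense of the association between canonical variates, which does not imply that the weight functions converge. Second, it requires the population scales and co-association to be quadratic and bilinear forms, as they are at elliptical laws, and it requires a gap below the first association. Third, its condition on $\tau_n$ is implicit. An explicit one, $\tau_n\sqrt{n/\log\log n}\to\infty$, is obtained there only for the classical estimators, under roughly four moments. The authors point out that robust measures may need fewer moments.

The aim of this paper is to find how far one can go in the three respects at once. We ask for almost sure convergence of the weights in norm, under every law with uniformly nondegenerate projections, a unique and smooth first canonical pair, and a finite moment of order $q$. For a class of Lipschitz measures that contains the Student $M$-scatter association, we characterize the deterministic sequences $\tau_n\to0$ that achieve this. For the second derivative penalty the boundary is
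\[
n^{-5q/(5q+2)}\quad(0<q<\tfrac25),\qquad
\frac{(\log n)^{2/5}}{\sqrt n}\quad(q=\tfrac25),\qquad
\sqrt{\frac{\log\log n}{n}}\quad(q>\tfrac25).
\]
Thus the rate that \citet{BK} found sufficient for the classical estimators is the exact one for the robust estimators in this stronger problem, including the iterated logarithm. It remains valid for every moment order above $2/5$, and for no other. We know of no earlier necessary condition for norm convergence of these estimators.

Three general ideas are borrowed. A penalty that dominates the sampling error forces compactness; this is Tikhonov's argument, and \citet{CP} give a statistical version. Splitting an empirical process according to the size of the observations is done, for Lipschitz classes, by \citet{GZ}. Building one bad law by successive small perturbations is familiar from slow rate results such as that of \citet{Dev}.

Section \ref{sec:prelim} describes the estimators and the measures. Section \ref{sec:consis} gives the sufficient conditions and Section \ref{sec:lower} the matching lower bounds. Section \ref{sec:concl} concludes, and the Appendix contains the proofs.

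\section{Preliminaries}\label{sec:prelim}

Let $Z=(X,Y)$ have law $P$ on $\cH\times\cH$, where $\cH$ is a separable Hilbert space. Let $P_n$ be the empirical law of the first $n$ terms of a sequence of independent copies of $Z$. We write $P[u,v]$ for the law of $(\ip uX,\ip vY)$ under $P$.

Fix an orthonormal basis $\{e_j\}_{j\ge1}$, and let $\cH_\ell$ be the span of its first $\ell$ elements. The penalty is
\[
\Psi(u)=\sum_{j\ge1}\kappa_j\ip u{e_j}^2,\qquad \kappa_j\ge0,\qquad c\,j^{2m}\le1+\kappa_j\le C\,j^{2m},
\]
for some positive $m$, $c$ and $C$. The smooth elements form the space $\cH_S=\{u:\Psi(u)<\infty\}$, with norm $\|u\|_S^2=\|u\|^2+\Psi(u)$. It is compactly embedded in $\cH$. The usual penalty $\int(u'')^2$ on a bounded interval has this form with $m=2$.

\subsection{The robust smoothed estimators}

Let $T=(\rho,\sigma_1,\sigma_2)$ be a functional of bivariate laws, consisting of an association $\rho\in[-1,1]$ and two nonnegative scales. When $(U,V)$ is replaced by $(aU+b,a'V+b')$ with $aa'\ne0$, these are multiplied by $\mathrm{sign}(aa')$, $|a|$ and $|a'|$, respectively. The co-association is $\rho\sigma_1\sigma_2$. Put $\cL(u,v)=\rho^2(P[u,v])$ and, with $(r_n,s_{n,1},s_{n,2})=T(P_n[u,v])$,
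\[
\wL(u,v)=\frac{r_n^2\,s_{n,1}^2\,s_{n,2}^2}{\{s_{n,1}^2+\tau_n\Psi(u)\}\{s_{n,2}^2+\tau_n\Psi(v)\}},
\]
where $0/0=0$. Both criteria are unchanged when $u$ or $v$ is rescaled. Throughout, $\tau_n$ is deterministic, positive and tends to zero.

The estimators of \citet{BK} maximize $\wL$. To avoid assuming that the maximum is attained, we let $(\widehat\phi_n,\widehat\psi_n)$ be any unit vectors in $\cH_S$ such that
\begin{equation}\label{eq:est}
\wL(\widehat\phi_n,\widehat\psi_n)\ge\sup_{u,v\in\cH_S\setminus\{0\}}\wL(u,v)-\tau_n .
\end{equation}
Our positive and negative results hold for every such choice, and in particular for exact maximizers.

\subsection{Co-association measures}

Fix an integer $D\ge4$. A subset of a Euclidean space has \emph{complexity} $D$ if it is a Boolean combination of at most $D$ sets $\{p>0\}$, each $p$ a polynomial of degree at most $D$. Let $\cG$ be the class of $1$-Lipschitz functions $g:\R^2\to[-1,1]$ whose subgraph $\{(z,t):t<g(z)\}$ has complexity $D$. Define
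\[
\dd(F,F')=\sup_{g\in\cG}\Big|\int g\,d(F-F')\Big| .
\]
This distance is translation invariant, and it metrizes weak convergence. Indeed, it is dominated by the bounded Lipschitz distance, and $\cG$ contains the functions $\max\{0,\min(h,a_1-z_1,a_2-z_2)\}$, $0<h\le1$, which after division by $h$ approximate indicators of quadrants.

We will use the following assumptions.
\begin{description}
\item[R1] Every absolutely continuous law has a $\dd$-neighbourhood on which $T$ is Lipschitz and both scales are positive.
\item[R2] If the $j$th marginal of $F_k$ tends weakly to the point mass at zero, then $\sigma_j(F_k)\to0$.
\item[R3] At any scale mixture of a centred normal law with correlation $r\in(-1,1)$, we have $\rho=r$.
\item[R4] If $0<r<1$ and $F$ is a finite or countable mixture of centred nondegenerate normal laws whose correlations lie in $(-r,r)$, then $|\rho(F)|<r$.
\end{description}
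Assumptions R1 and R2 express robustness, and R3 is Fisher consistency. Assumption R4 is needed only for the non-Gaussian counterexamples.

Our main example is the $M$-functional of location and scatter $(\mu,W)$ of \citet{Mar} on $\R^p$, $p\in\{1,2\}$, with Student weights $w(s)=(\nu+p)/(\nu+s)$, $\nu>1$. It is uniquely defined and weakly continuous on an affine invariant, weakly open set that contains all absolutely continuous laws \citep{KT,DSW}. Outside that set, we take the association and the scales derived from it to be zero.

\begin{proposition}\label{prop:student}
Let $\rho=W_{12}/\sqrt{W_{11}W_{22}}$, with $W$ the bivariate Student $M$-scatter. Let $\sigma_j$ be either $\sqrt{W_{jj}}$ or the univariate Student $M$-scale of the $j$th marginal. Then R1--R4 hold.
\end{proposition}

\section{Consistency}\label{sec:consis}

For $q\ge0$, let $\cP_q$ be the class of laws that satisfy $\E\|Z\|^q<\infty$ and the two conditions below. The case $q=0$ imposes no moment.
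\begin{description}
\item[A1] There is a weakly compact set $\cK$ of absolutely continuous laws on $\R^2$ such that, for all $u,v\neq0$, a translate of $P[au,bv]$ belongs to $\cK$ for some $a,b>0$.
\item[A2] The maximum $\lambda_0$ of $\cL$ over $u,v\ne0$ is attained at unit vectors $\phi_1,\psi_1\in\cH_S$, and only at their multiples.
\end{description}
Condition A1 is what we mean by uniformly nondegenerate projections. It holds, for instance, for any scale mixture of a Gaussian law with injective marginal covariance operators and maximal correlation below one.

Define the critical order $q_0=2/(2m+1)$ and
\[
a_n(q)=\begin{cases}
n^{-q/(q+q_0)},&0\le q<q_0,\\
n^{-1/2}(\log n)^{m/(2m+1)},&q=q_0,\\
n^{-1/2},&q>q_0.
\end{cases}
\]
With $\bar\tau_k=\min\{\tau_n:2^k\le n<2^{k+1}\}$, the conditions on the smoothing parameter are
\begin{gather}
\liminf_{n\to\infty}\tau_n/a_n(q)>0,\label{eq:rate}\\
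\sum_{k\ge1}\exp(-A\,2^k\bar\tau_k^2)<\infty\quad\text{for some }A>0.\label{eq:series}
\end{gather}
Condition \eqref{eq:series} implies $\sqrt n\,\tau_n\to\infty$, so it implies \eqref{eq:rate} when $q>q_0$. When $q\le q_0$, \eqref{eq:rate} implies \eqref{eq:series}. If $\tau_n\sqrt{n/\log\log n}$ has a limit in $[0,\infty]$, then \eqref{eq:series} holds exactly when that limit is positive.

\begin{theorem}\label{thm:upper}
Assume R1 and R2. Let $q>0$ and $P\in\cP_q$, and let \eqref{eq:rate} and \eqref{eq:series} hold. Then, almost surely, $\Psi(\widehat\phi_n)+\Psi(\widehat\psi_n)$ is bounded and
\begin{equation}\label{eq:conv}
\min_\pm\|\widehat\phi_n\pm\phi_1\|+\min_\pm\|\widehat\psi_n\pm\psi_1\|\longrightarrow0 .
\end{equation}
\end{theorem}

For the second derivative penalty it follows that, up to sign, the estimated weights and their first derivatives converge uniformly.

\section{Lower bounds}\label{sec:lower}

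We say that the estimators \emph{fail} at a law satisfying A2 if
\[
\liminf_{n\to\infty}|\ip{\widehat\phi_n}{\phi_1}\ip{\widehat\psi_n}{\psi_1}|=0\quad\text{almost surely}.
\]
Along a subsequence, one of the estimated weights then becomes orthogonal to its target.

Call a Gaussian law \emph{elementary} if it is the law of
\[
X=\xi e_1+\sum_{j\ge2}b_j\zeta_je_j,\qquad Y=\eta e_1+\sum_{j\ge2}b_j\zeta_j'e_j .
\]
Here $b_j>0$, $\sum b_j^2<\infty$, and the variables are standard normal and independent, except that $\mathrm{Corr}(\xi,\eta)=1/2$. Such a law has a single nonzero canonical correlation. An $\varepsilon$-contamination of $P^{(0)}$ is a law $(1-\varepsilon)P^{(0)}+\varepsilon P'$.

\begin{theorem}\label{thm:lil}
Assume R1 and R3, and suppose that \eqref{eq:series} does not hold.
\begin{enumerate}
\item[(a)] The estimators fail at some Gaussian law satisfying A1 and A2.
\item[(b)] If R4 also holds then, for every $\varepsilon\in(0,1)$, they fail at some law in $\bigcap_q\cP_q$ that is an $\varepsilon$-contamination of an elementary Gaussian law.
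\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:tails}
Assume R1, R3 and R4. Let $0\le q\le q_0$, and suppose that \eqref{eq:rate} does not hold. Then, for every $\varepsilon\in(0,1)$, the estimators fail at some law in $\cP_q$ that is an $\varepsilon$-contamination of an elementary Gaussian law.
\end{theorem}

Together, the three theorems give the characterization.

\begin{corollary}
Assume R1--R4, as is the case for the Student $M$-scatter. Then \eqref{eq:conv} holds almost surely for every $P\in\cP_q$ if and only if
\begin{enumerate}
\item[(a)] $\liminf n^{q/(q+q_0)}\tau_n>0$, when $0<q<q_0$;
\item[(b)] $\liminf n^{1/2}(\log n)^{-m/(2m+1)}\tau_n>0$, when $q=q_0$;
\item[(c)] condition \eqref{eq:series} holds, when $q>q_0$.
\end{enumerate}
For $q=0$, no sequence $\tau_n\to0$ has this property. Part (c) does not need R4.
\end{corollary}

\subsection{Some general comments}

The order $q_0$ has an informal explanation. A perturbation of the weights with bounded roughness can shift, by amounts of order one, the projections of $k$ curves whose norm is about $k^{m+1/2}$. Each curve has bounded influence, but together they change the association by about $k/n$. A moment of order $q$ allows $k$ to be as large as $n^{q_0/(q+q_0)}$, and this exceeds $\sqrt n$ precisely when $q<q_0$. At $q=q_0$, about $\log n$ groups of different sizes share the available roughness, which produces the logarithm.

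Our lower bounds concern norm convergence over $\cP_q$. They do not show that \eqref{eq:series} is needed for Theorem 1 of \citet{BK} under all of its hypotheses. The Gaussian law in Theorem \ref{thm:lil}(a) has no gap below its first canonical correlation, and the contaminated laws are not elliptical.

For the Student association, however, the contaminated laws do keep a gap. By affine equivariance and continuity, an $\varepsilon$-contamination changes the association of any nondegenerate Gaussian pair by $o(1)$, uniformly, as $\varepsilon\to0$. Under an elementary law, a projection of $X$ nearly uncorrelated with $\xi$ is nearly uncorrelated with every projection of $Y$. Hence directions with null association with the leading ones have association $o(1)$. A gap alone therefore does not lower the thresholds.

\begin{remark}
A basis expansion cannot replace the penalty. The proof of Theorem \ref{thm:lil} uses, at each step, one competitor in a fixed $\cH_\ell$. The theorem therefore remains true if the maximization is restricted to $\cH_{d_n}$, however slowly $d_n\to\infty$. The proof also allows $\tau_n=0$, which gives the unpenalized estimators of \citet{ABK} in the basis $\{e_j\}$, whenever they exist. \hfill$\clubsuit$
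\end{remark}

\section{Conclusion}\label{sec:concl}

For measures satisfying R1--R4 and laws satisfying A1 and A2, robust smoothed canonical analysis recovers the weight functions without ellipticity, without a gap, and with a moment of any positive order. We have found the exact amount of deterministic smoothing that this requires for each order. We have not treated data-driven smoothing, and we make no claim for measures outside R1, such as those based on the \textsc{mad}.

\appendix
\section{Appendix}

The letters $c$ and $C$ denote positive constants that may change from line to line. Two facts are used repeatedly.

First, let $\cK$ be a weakly compact set of absolutely continuous laws. By R1 and compactness, there is a radius such that, if $F'$ and $F''$ are within that $\dd$-distance of a common member of $\cK$, then
\begin{equation}\label{eq:lip}
|T(F')-T(F'')|\le C\,\dd(F',F''),\qquad c\le\sigma_j(F')\le C .
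\end{equation}

Second, consider the functions $g(\ip ux,\ip vy)$, where $g\in\cG$ and $u,v$ range over subspaces of dimension at most $\ell$. Membership of a point in the subgraph is decided by the signs of $D$ polynomials of degree at most $D+1$ in $2\ell+C$ parameters, through one of finitely many Boolean formulas. The subgraphs thus have Vapnik--Chervonenkis dimension at most $C\ell$ \citep[Theorem 2.2]{GJ}. For every law $Q$, the $L^2(Q)$ entropy of this class at radius $h\le1$ is then at most $C\ell\log(2/h)$ \citep[Theorem 2.6.7]{VW}. In particular, symmetrization and Dudley's entropy bound give, for any law $Q$ on $\cH_\ell^2$ and its empirical law $\widehat Q_N$,
\begin{equation}\label{eq:vc}
\E\sup_{u,v\in\cH}\dd(\widehat Q_N[u,v],Q[u,v])\le C\sqrt{\ell/N}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:student}]
Affine equivariance gives R3. Put $y=(z^\top,1)^\top$. By \citet{KT} and Theorem 6 in the long version of \citet{DSW}, the matrix $A=\left(\begin{smallmatrix}W+\mu\mu^\top&\mu\\ \mu^\top&1\end{smallmatrix}\right)$ solves
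\begin{equation}\label{eq:student}
A=(\nu+p)\int\frac{yy^\top}{\nu-1+y^\top A^{-1}y}\,dF .
\end{equation}
This is the critical point equation of
\[
\log\det A+(\nu+p)\int\log\frac{\nu-1+y^\top A^{-1}y}{\nu-1+|y|^2}\,dF .
\]
Let $M\neq0$ be symmetric and $x=A^{-1/2}y$. By the Cauchy--Schwarz inequality, the second derivative of this function along $A^{1/2}e^{-tM}A^{1/2}$ at $t=0$ is at least
\[
(\nu+p)(\nu-1)\int\frac{|Mx|^2}{(\nu-1+|x|^2)^2}\,dF .
\]
This is positive for absolutely continuous $F$, so \eqref{eq:student} has a nonsingular Jacobian there.

Locally uniformly in $A$, the entries of the integrand in \eqref{eq:student} are bounded multiples of members of $\cG$, and their first two derivatives in $A$ are bounded and continuous. Subtract the equations for two laws $F',F''$ near $F$. Weak continuity of $A$ and the mean value theorem give $|A(F')-A(F'')|\le C\dd(F',F'')$, which proves R1.

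Since $z_j^2\le A_{jj}\,y^\top A^{-1}y$, the $j$th diagonal entry of \eqref{eq:student} yields
\[
1\le(\nu+p)\int\frac{z_j^2}{(\nu-1)A_{jj}+z_j^2}\,dF .
\]
If the $j$th marginal collapses to zero, this forces $W_{jj}\le A_{jj}\to0$, which is R2.

For R4, note that $\mu=0$ by symmetry. Suppose that the claim is false. After rescaling and changing signs, $W$ has unit diagonal and $\rho\ge r$. Put $x_\pm=(z_1\pm z_2)/\sqrt{2(1\pm\rho)}$ and $x=(x_+,x_-)^\top$. The scatter equation gives $\int w(|x|^2)(x_+^2-x_-^2)\,dF=0$. Under each normal component,
\[
\E(x_+^2-x_-^2)=\frac{2\,\E z_1z_2-\rho\,(\E z_1^2+\E z_2^2)}{1-\rho^2}<0 .
\]
For a centred bivariate normal vector, the traceless part of $\E\,w(|x|^2)xx^\top$ is a positive multiple of that of $\E\,xx^\top$. To see this, use principal axes, with the larger variance first. Both matrices are diagonal, and the density is larger at $(a,b)$ than at $(b,a)$ when $|a|>|b|$. Hence $\E\,w(|x|^2)(x_+^2-x_-^2)<0$ under every component, a contradiction.
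\end{proof}

\subsection{The upper bound}

For an integer $k\ge1$, put $[u]_k^2=k^m\sum_{j>k}j^m\ip u{e_j}^2$. Summing a geometric series gives
\begin{equation}\label{eq:dyadic}
\sum_{i\ge0}[u]_{2^i}^2\le C\|u\|_S^2 .
\end{equation}

\begin{lemma}\label{lem:shell}
Let $(x_i,y_i)$, $i\le N$, be points of $\cH^2$ of norm at most $t$, let $\epsilon_i$ be independent random signs, and let $k\ge1$. There is a random variable $\Xi$, with $\E\,\Xi^2\le CNk$, such that for all $g\in\cG$ and $u,v\in\cH_S$,
\[
\Big|\sum_{i\le N}\epsilon_i\,g(\ip u{x_i},\ip v{y_i})\Big|\le\Xi\,\big\{1+t\,k^{-m-1/2}([u]_k+[v]_k)\big\}.
\]
\end{lemma}

\begin{proof}
Let $\Xi$ be the supremum of the left side over $g\in\cG$ and $[u]_k,[v]_k\le k^{m+1/2}/t$. The inequality follows because
\begin{equation}\label{eq:scale}
g(R\,\cdot)/R\in\cG\qquad\text{for all }g\in\cG,\ R\ge1 .
\end{equation}

Given $h\in(0,1]$, let $\ell=\lceil kh^{-2/(m+1)}\rceil$. Let $\Pi$ be the orthogonal projection on the span of $\cH_\ell$ and of $\ell$ leading eigenvectors of $N^{-1}\sum x_i\otimes x_i$. The remaining eigenvalues are at most $t^2/\ell$, and $\|u-\Pi u\|^2\le(k\ell)^{-m}[u]_k^2$. For the directions in the definition of $\Xi$, therefore,
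\[
\frac1N\sum_i\ip{u-\Pi u}{x_i}^2\le(k/\ell)^{m+1}\le h^2 .
\]
The same construction applies to $v$. Since $g$ is $1$-Lipschitz, the class defining $\Xi$ has empirical $L^2$ entropy at most $Ckh^{-2/(m+1)}\log(2/h)$ at radius $3h$. The square root of this bound is integrable at zero because $m>0$. Dudley's bound for the second moment gives $\E\,\Xi^2\le CNk$.
\end{proof}

The next proposition is where the three rates arise. Define
\[
\Delta_n=\sup_{\|u\|_S,\|v\|_S\le1}\dd(P_n[u,v],P[u,v]).
\]

\begin{proposition}\label{prop:unif}
If $q>0$ and $\E\|Z\|^q<\infty$, then $\E\Delta_n\le Ca_n(q)$ for $n\ge2$. If \eqref{eq:rate} and \eqref{eq:series} also hold, then $\Delta_n=O(\tau_n)$ almost surely.
\end{proposition}

\begin{proof}
Symmetrize, and split the observations into the shells $\{\|Z\|\le1\}$ and $\{2^{j-1}<\|Z\|^{q_0}\le2^j\}$, $j\ge1$. Their probabilities $p_0,p_1,\dots$ satisfy $\sum_jp_j2^{jq/q_0}<\infty$. Apply Lemma \ref{lem:shell} to shell $j$, conditionally on the data, with $t=2^{j(m+1/2)}$ and $k=2^j$. By \eqref{eq:dyadic} and the bound $|g|\le1$, this shell contributes at most
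\begin{equation}\label{eq:oneshell}
C\min\{(np_j2^j)^{1/2},\,np_j\}
\end{equation}
to $n\E\Delta_n$. If $q>q_0$, the first bounds add up to at most $C\sqrt n$. If $q<q_0$, use the first bound when $2^{j(1+q/q_0)}\le n$ and the second otherwise. The total is at most $Cn^{q_0/(q+q_0)}$, as required.

Let $q=q_0$. Put $J=\lceil\log_2n\rceil$ and $h=\lceil(\log_2J)/(2m+1)\rceil$. By \eqref{eq:oneshell} and the Cauchy--Schwarz inequality, the shells $j\le h$ contribute at most $C\sqrt{n(h+1)}$. The shells $j>J$ contribute at most $C$.

For $h<j\le J$, apply Lemma \ref{lem:shell} with $k=2^{j-h}$ instead, obtaining variables $\Xi_j$. Now $tk^{-m-1/2}\le C\sqrt J$. By \eqref{eq:dyadic}, the squares of the factors in braces add up to at most $CJ$, uniformly over $\|u\|_S,\|v\|_S\le1$. These shells thus contribute at most
\[
C\Big(J\sum_j\E\,\Xi_j^2\Big)^{1/2}\le C\Big(Jn\sum_jp_j2^{j-h}\Big)^{1/2}\le C\sqrt n\,J^{m/(2m+1)} .
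\]
This proves the first claim.

The sequence $n\Delta_n$ is a submartingale, and changing one observation changes it by at most $2$. The bounded differences inequality \citep{McD} gives $\E\exp\{\lambda N(\Delta_N-\E\Delta_N)\}\le\exp(\lambda^2N/2)$. By Doob's inequality,
\[
\mathbb P\Big(\max_{n\le N}n\Delta_n>N\E\Delta_N+x\Big)\le e^{-x^2/(2N)} .
\]
Take $N=2^{k+1}$ and $x=\sqrt A\,N\bar\tau_k$. By \eqref{eq:series} and the Borel--Cantelli lemma, $\Delta_n=O(a_n(q)+\tau_n)$ almost surely. Now use \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Call a smooth pair $(u,v)$ \emph{standardized} if a translate of $P[u,v]$ lies in $\cK$. Such pairs satisfy
\begin{equation}\label{eq:coerc}
\|u\|^2\le C\{1+\Psi(u)\},\qquad\|v\|^2\le C\{1+\Psi(v)\}.
\end{equation}
Otherwise, along some sequence, $\|u_k\|\to\infty$ and $\Psi(u_k/\|u_k\|)\to0$, say. A subsequence of $u_k/\|u_k\|$ then converges to a unit vector $u$. The variables $\ip{u_k}X$ are tight after centring, so $\ip uX$ is constant, contrary to A1.

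Fix a sample path on which $\Delta_n=O(\tau_n)$; constants may depend on it. For a standardized pair put $R^2=1+\Psi(u)+\Psi(v)$. By \eqref{eq:scale} and \eqref{eq:coerc}, $\dd(P_n[u,v],P[u,v])\le CR\tau_n$. When $R\tau_n$ is small enough, \eqref{eq:lip} gives
\begin{equation}\label{eq:basic}
\wL(u,v)\le\frac{\cL(u,v)+CR\tau_n}{1+c\tau_n(R^2-1)} .
\end{equation}
It also gives $\wL(\phi_1,\psi_1)\ge\lambda_0-C\tau_n$. Let $(u_n,v_n)$ be standardized multiples of the estimators, and let $R_n$ be their value of $R$. By \eqref{eq:est},
\begin{equation}\label{eq:near}
\wL(u_n,v_n)\ge\lambda_0-C\tau_n ,
\end{equation}
and $\lambda_0>0$ by the uniqueness in A2.

Suppose that $\tau_n\Psi(u_n)\to\infty$ along a subsequence, and put $u_n'=u_n/\sqrt{\tau_n\Psi(u_n)}$. Then $\|u_n'\|_S\le C\tau_n^{-1/2}$, so $\dd(P_n[u_n',0],P[u_n',0])\le C\tau_n^{1/2}$. Suitable translates of $P[u_n',0]$ tend to the point mass at zero. By R2, $\sigma_1(P_n[u_n',v_n])\to0$. As $\tau_n\Psi(u_n')=1$, we get $\wL(u_n,v_n)\to0$, which contradicts \eqref{eq:near}. The same argument applies to $v_n$.

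Thus $\tau_nR_n^2$ is bounded, so $R_n\tau_n\to0$ and \eqref{eq:basic} applies. Combining it with \eqref{eq:near},
\[
(\lambda_0-C\tau_n)\{1+c\tau_n(R_n^2-1)\}\le\cL(u_n,v_n)+CR_n\tau_n\le\lambda_0+CR_n\tau_n .
\]
Hence $R_n^2\le C(1+R_n)$. It follows that $R_n$ is bounded and that $\cL(u_n,v_n)\to\lambda_0$.

By \eqref{eq:coerc}, $(u_n,v_n)$ is bounded in $\cH_S^2$, and so it is relatively compact in $\cH^2$. At any limit point $(u,v)$, the law $P[u,v]$ is a translate of a member of $\cK$. Therefore $u,v\neq0$ and, by R1, $\cL(u,v)=\lambda_0$. By A2, $u$ and $v$ are multiples of $\phi_1$ and $\psi_1$. Both conclusions follow on normalizing.
\end{proof}

\subsection{The lower bounds}

Let $\Phi_s$ be the law of
\[
\tfrac12\big(\sqrt3(1+s)G+G',\ \sqrt3(1+s)G-G'\big),
\]
where $G$ and $G'$ are independent standard normal variables. Thus $\Phi_0$ has unit variances and correlation $1/2$. As $s\to0$,
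\begin{equation}\label{eq:Phi}
\begin{gathered}
\mathrm{Corr}(\Phi_s)=\tfrac12+\tfrac34s+O(s^2),\qquad \chi^2(\Phi_s,\Phi_0)=O(s^2),\\
\Phi_s=\Phi_0+s\dot\Phi+O(s^2).
\end{gathered}
\end{equation}
Here $\dot\Phi$ is a finite signed measure, and the last remainder is measured in total variation norm, which dominates $\dd$.

From now on, the pairs $(\xi_i,\eta_i)$ have law $\Phi_0$, the variables $\zeta_j,\zeta_j'$ are standard normal, and all of them are independent. Our examples are mixtures of laws of the form
\begin{equation}\label{eq:form}
X=\sum_i\xi_if_i+\sum_{j\ge2}b_j\zeta_je_j,\qquad Y=\sum_i\eta_if_i+\sum_{j\ge2}b_j\zeta_j'e_j,
\end{equation}
with deterministic square summable $f_i\in\cH$ and $b_j\ge0$, and with $\ip{f_i}{e_1}\ne0$ for some $i$. Under \eqref{eq:form}, the correlation between a projection of $X$ and one of $Y$ lies in $[-1/2,1/2]$.

\begin{lemma}\label{lem:member}
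Let $P=\sum_{i\ge0}\pi_iP^{(i)}$, where each $P^{(i)}$ has the form \eqref{eq:form} with all $b_j>0$. Let $V_i(u)$ be the variance of $\ip uX$ under $P^{(i)}$. Suppose that each ratio $V_i/V_0$ is bounded away from zero and infinity on $\cH\setminus\{0\}$. Assume R3, and also R4 if there is more than one component. Then A1 and A2 hold, with $\phi_1=\psi_1=e_1$.
\end{lemma}

\begin{proof}
If $V_0(u)=V_0(v)=1$, then $P[u,v]=\sum\pi_iN(0,\Sigma_i)$, where $\Sigma_i$ lies in a compact set of positive definite matrices that depends only on $i$. The set of all such mixtures is a continuous image of a compact product space. This gives A1.

By R3, $\rho(P[e_1,e_1])=1/2$. If $u$ or $v$ is not a multiple of $e_1$, the terms $b_j$ put every component correlation in $(-1/2,1/2)$. Then $|\rho(P[u,v])|<1/2$ by R3 or R4.
\end{proof}

For an integer $K\ge2$, let
\[
\cC_K=\{(u,v):\ip u{e_1}=\ip v{e_1}=1,\ \|u\|\le K,\ \|v\|\le K\}.
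\]
Let $\cM_n(K)$ be the interior of the set of samples in $(\cH^2)^n$ for which
\begin{equation}\label{eq:mislead}
\sup\wL>\tau_n+\sup_{(u,v)\in\cC_K}r_n^2(u,v).
\end{equation}
Since $\wL\le r_n^2$, such samples satisfy $|\ip{\widehat\phi_n}{e_1}\ip{\widehat\psi_n}{e_1}|<1/K$. Let $E_K$ be the event that the first $n$ observations belong to $\cM_n(K)$ for some $n\ge K$. Let $\cO_K$ be the set of laws of $Z$ under which $\mathbb P(E_K)>1/2$.

\begin{lemma}\label{lem:glue}
Each $\cO_K$ is weakly open. If $P\in\bigcap_K\cO_K$ satisfies A2 with $\phi_1=\psi_1=e_1$, then the estimators fail at $P$.
\end{lemma}

\begin{proof}
The event $E_K$ is open in the product topology, so the first claim follows from the portmanteau theorem. The events $E_K$ decrease, so their intersection has probability at least $1/2$. It is the event that, for every $K$, the sample belongs to $\cM_n(K)$ for infinitely many $n$. This event is invariant under finite permutations, and so it has probability one by the Hewitt--Savage law.
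\end{proof}

Both constructions proceed in steps $K=2,3,\dots$. Step $K$ moves the current law into $\cO_K$ by a modification that can be made arbitrarily small in the Prokhorov metric. Since $\cO_K$ is open, we may and do take all later modifications so small that the limit law stays in $\cO_K$.

\begin{proof}[Proof of Theorem \ref{thm:lil}]
In each dyadic block, choose an index at which $\tau_n$ is smallest. Keep either the even or the odd blocks. As \eqref{eq:series} fails, one of these two choices gives indices $n_k\ge2n_{k-1}$ such that, with $\omega_k=\max(\tau_{n_k},n_k^{-1/2})$,
\begin{equation}\label{eq:div}
\sum_k\exp(-An_k\omega_k^2)=\infty\qquad\text{for every }A>0 .
\end{equation}

Let $I_j$ be independent Bernoulli variables, independent of everything else. Their means are $p_j=1$ in (a) and $p_j=\varepsilon2^{-j}$ in (b). The law will be that of
\begin{equation}\label{eq:ex1}
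\begin{split}
X&=\xi_1e_1+\sum_{j\ge2}\{\delta_jI_j(\xi_j-\xi_1)+b_j\zeta_j\}e_j,\\
Y&=\eta_1e_1+\sum_{j\ge2}\{\delta_jI_j(\eta_j-\eta_1)+b_j\zeta_j'\}e_j,
\end{split}
\end{equation}
with $0<\delta_j\le2^{-j}$ and $0<b_j\le\delta_j/j$. It has all moments, and in (a) it is Gaussian.

In (b), only finitely many $I_j$ equal one, so the law is a countable mixture. The component with all $I_j=0$ is elementary and has weight at least $1-\varepsilon$. Any other component has a marginal covariance that differs from the elementary one only in a finite positive definite diagonal block. Lemma \ref{lem:member} therefore applies in both cases. It remains to carry out step $K$, in which we choose $\delta_K$ and then a sufficiently small $b_K$.

Let $Q_s$ be the law of \eqref{eq:ex1} truncated at $j=K$, with $b_K=0$ and with $(\xi_K,\eta_K)\sim\Phi_s$. We show that $Q_0\in\cO_K$ for all small $\delta=\delta_K>0$. Write $p=p_K$.

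\emph{Population quantities.} For $(u,v)\in\cC_K$, and given the $I_j$, the coefficients of $\xi_1,\dots,\xi_K$ in $\ip uX$ add up to one. The conditional variance is thus at least $1/K$, and the same holds for $\ip vY$. So the laws $Q_0[u,v]$ lie in a compact set of absolutely continuous laws that does not depend on $\delta\le1$. By R3 or R4, $|\rho(Q_0[u,v])|\le1/2$. The coefficients of $\xi_K$ and $\eta_K$ are at most $\delta K$ in absolute value, whence, for small $s>0$,
\begin{equation}\label{eq:coneQ}
\sup_{\cC_K}\dd(Q_s[u,v],Q_0[u,v])\le C\delta^2s,
\end{equation}
with $C$ independent of $\delta$. On the other hand, $u^*=e_1+e_K/\delta$ satisfies
\begin{equation}\label{eq:starQ}
Q_s[u^*,u^*]=(1-p)\Phi_0+p\Phi_s .
\end{equation}

\emph{A sufficient event.} Put $n=n_k$, $n'=n_{k-1}$ and $s=M\omega_k$, with $M$ chosen below. Let $\widetilde P$ be the empirical law of observations $n'+1,\dots,n$, and define
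\begin{align*}
A_k&=\Big\{n'\sup_{u,v}\dd(P_{n'}[u,v],Q_0[u,v])\le B\sqrt n\Big\},\\
B_k&=\Big\{(n-n')\sup_{u,v}\dd(\widetilde P[u,v],Q_s[u,v])\le B\sqrt n\Big\}.
\end{align*}
By \eqref{eq:vc}, we can fix $B$, depending only on $K$, so that $A_k$ has probability at least $3/4$ under $Q_0$ and $B_k$ has probability at least $3/4$ under $Q_s$.

Let $\alpha=1-n'/n\ge1/2$ and $\bar Q=(1-\alpha)Q_0+\alpha Q_s$. Every sample in $A_k\cap B_k$ satisfies
\[
\dd(P_n[u,v],\bar Q[u,v])\le3B/\sqrt n\qquad\text{on }\cC_K\cup\{(u^*,u^*)\}.
\]
So does every sample close enough to it in $(\cH^2)^n$, because these directions are bounded. Take $\delta$ small. By \eqref{eq:lip}, \eqref{eq:Phi}, \eqref{eq:coneQ} and \eqref{eq:starQ}, all these samples satisfy, for large $k$,
\[
\sup_{\cC_K}|r_n|\le\frac12+\frac{ps}6+\frac{C}{\sqrt n},\qquad r_n(u^*,u^*)\ge\frac12+\frac{ps}3-\frac C{\sqrt n}.
\]
For the second bound we used $\bar Q[u^*,u^*]=\Phi_{\alpha ps}+O(s^2)$ and R3. Moreover, $\wL(u^*,u^*)\ge r_n^2(u^*,u^*)-C\tau_n\Psi(u^*)$. None of these constants depends on $M$. For $M$ large, \eqref{eq:mislead} follows. Hence $A_k\cap B_k\subset\cM_{n_k}(K)$ for all $k\ge k_0$, say, where $n_{k_0}\ge K$.

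\emph{Its probability.} Let $\mathbb P$ refer to sampling from $Q_0$. By the Cauchy--Schwarz inequality and \eqref{eq:Phi},
\[
\mathbb P(B_k)\ge(3/4)^2(1+Cs^2)^{-n}\ge\tfrac12\exp(-CM^2n_k\omega_k^2).
\]
The events $B_k$ are independent, so \eqref{eq:div} gives $\mathbb P(\bigcup_{k\ge k_0}B_k)=1$. Also, $A_k$ is independent of $(B_k,B_{k+1},\dots)$. Decomposing according to the last $k\le k_1$ for which $B_k$ occurs, as in the Feller--Chung lemma, we get
\[
\mathbb P\Big(\bigcup_{k=k_0}^{k_1}(A_k\cap B_k)\Big)\ge\frac34\,\mathbb P\Big(\bigcup_{k=k_0}^{k_1}B_k\Big).
\]
Letting $k_1\to\infty$ shows that $Q_0\in\cO_K$. Lemma \ref{lem:glue} completes the proof.
\end{proof}

The last construction involves very large curves, so we need a distance that is insensitive to scale. Let $\dd^*(F,F')$ be the supremum of $|F(A)-F'(A)|$ over planar sets $A$ of complexity $D$. It is invariant under invertible affine maps, and integration over level sets gives $\dd\le2\dd^*$.

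\begin{lemma}\label{lem:pert}
Let $z_1,\dots,z_N$ be a sample from $\Phi_0$. There is a random variable $\Theta$, with $\E\Theta\le CN^{-1/2}$, such that for all $h>0$ and all points $z_1',\dots,z_N'$, with empirical law $F'$,
\[
\dd^*(F',\Phi_0)\le\Theta+Ch+\frac1{Nh^2}\sum_i|z_i'-z_i|^2 .
\]
\end{lemma}

\begin{proof}
Given $A$, put $A_1=A+([-h,h]\times\{0\})$ and $A_2=A+[-h,h]^2$. By the Tarski--Seidenberg theorem, both sets have complexity at most some $D'$ that depends only on $D$. Let $\Theta$ be the largest deviation between the empirical law of the $z_i$ and $\Phi_0$ over sets of complexity $D'$. These sets form a Vapnik--Chervonenkis class, so $\E\Theta\le CN^{-1/2}$.

The sections of $A$ and $A_1$ parallel to the axes consist of a bounded number of intervals, and $\Phi_0$ has bounded conditional densities. Hence $\Phi_0(A_2)\le\Phi_0(A)+Ch$. If $z_i'\in A$, then either $z_i\in A_2$ or $|z_i'-z_i|>h$. Markov's inequality now bounds $F'(A)-\Phi_0(A)$ as claimed. Apply the same argument to the complement of $A$.
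\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tails}]
If \eqref{eq:series} fails, Theorem \ref{thm:lil}(b) applies. We may therefore assume that $\sqrt n\,\tau_n\to\infty$. We may also take $\varepsilon$ as small as we please. All limits below are along a subsequence on which $\tau_n/a_n(q)\to0$.

Start from the law of $(\xi_1e_1,\eta_1e_1)$. Before step $K$, the current law $Q$ is a finite mixture of nondegenerate Gaussian laws on some $\cH_\ell^2$, each of the form \eqref{eq:form}. Its main component has weight greater than $1-\varepsilon$ and gives law $\Phi_0$ to $(\ip{e_1}X,\ip{e_1}Y)$. We will add $J$ rare components, with parameters that depend on a large $n$.

\emph{Parameters.} Put $\omega=M\tau_n$, with the constant $M$ chosen at the end. Then $n^{-1/2}=o(\omega)$. Given $J$ and integers $k_1,\dots,k_J$, set
\[
s_j=\frac{Jk_j}{n\omega},\qquad p_j=\frac{\omega}{Js_j},\qquad t_j=\sqrt J\,k_j^{m+1/2}.
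\]
Thus $\sum_jp_js_j=\omega$ and $np_j=k_j/s_j^2$. We choose $J$ and the $k_j$ so that
\begin{equation}\label{eq:par}
k_j\ge n^{0.45},\qquad s_j\ge n^{-0.05},\qquad\max_js_j\to0,\qquad\sum_jp_j\le\sum_jp_jt_j^q\to0 .
\end{equation}

If $q<q_0$, take $J=1$ and $k_1=\lceil\theta_nn\omega\rceil$, where $1/\log n\le\theta_n\to0$. Then $s_1\sim\theta_n$ and
\[
p_1t_1^q\le\theta_n^{-1}\omega(n\omega)^{q/q_0}=\theta_n^{-1}\{\omega/a_n(q)\}^{1+q/q_0}.
\]
So \eqref{eq:par} holds if $\theta_n$ tends to zero slowly enough.

If $q=q_0$, take $J=\lfloor0.01\log_2n\rfloor$ and $k_j=2^j\lceil n^{0.45}\rceil$. For large $n$ we have $1\le\sqrt n\,\omega\le J$, so $n^{-0.05}\le s_j\le2Jn^{-0.04}$. Furthermore,
\[
\sum_jp_jt_j^{q_0}=n\omega^2J^{-2m/(2m+1)}\to0 ,
\]
and \eqref{eq:par} holds again.

\emph{The new law.} Let $B_1,\dots,B_J$ be consecutive blocks of $k_1,\dots,k_J$ indices, starting at $\ell+2$. For large $n$, the largest index in $B_j$ is at most $3k_j$. Put $f=e_1-e_{\ell+1}/(2K)$, and let $H_j$ be the law of
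\[
X=t_j\Big(\xi_1f+k_j^{-1/2}\sum_{i\in B_j}\xi_ie_i\Big),\qquad Y=t_j\Big(\eta_1f+k_j^{-1/2}\sum_{i\in B_j}\eta_ie_i\Big).
\]
Draw a sample of size $n$ from $Q'=(1-\sum p_j)Q+\sum p_jH_j$. Let $N_0$ observations come from $Q$ and $N_j$ from $H_j$. By Chebyshev's inequality, $\max_j|N_j/(np_j)-1|\le n^{-0.1}$ with probability tending to one. We condition on labels with this property.

\emph{Directions in $\cC_K$.} For $(u,v)\in\cC_K$, the numbers $a=\ip uf$ and $a'=\ip vf$ lie in $[1/2,3/2]$. Divide the two projections of each observation from $H_j$ by $t_ja$ and $t_ja'$. The result is its pair $(\xi_1,\eta_1)$ plus a perturbation.

An $N_j\times k_j$ standard Gaussian matrix has expected squared operator norm at most $CN_j$, because $k_j\le N_j$. Hence the supremum over $\cC_K$ of the mean squared perturbation has expectation at most $C/k_j$. Apply Lemma \ref{lem:pert} with $h=k_j^{-1/3}$, and use the affine invariance of $\dd^*$. The $\dd$-distance between the projected empirical law of this group and the law $F_j^{a,a'}$ of $(t_ja\xi_1,t_ja'\eta_1)$ then has a supremum over $\cC_K$ whose expectation is at most $Ck_j^{-1/3}$. By \eqref{eq:par}, this is $o(s_j)$, uniformly in $j$.

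Using \eqref{eq:vc} for the observations from $Q$, we obtain
\[
\sup_{\cC_K}\dd(P_n[u,v],F_{u,v})=o_P(\omega),\qquad F_{u,v}=\frac{N_0}nQ[u,v]+\sum_j\frac{N_j}nF_j^{a,a'} .
\]
By R4, $|\rho(F_{u,v})|\le1/2$. The laws $Q[u,v]$ form a compact set of absolutely continuous laws, and $\dd(F_{u,v},Q[u,v])\to0$ uniformly. So \eqref{eq:lip} yields
\begin{equation}\label{eq:cone}
\sup_{\cC_K}|r_n|\le\tfrac12+o_P(\omega).
\end{equation}

\emph{A better direction.} Fix $j$, and write $N=N_j$ and $k=k_j$. Arrange the variables $\xi_i$ and $\eta_i$, $i\in B_j$, of the observations from $H_j$ in two $N\times k$ matrices. These equal $(\sqrt3\,G\pm G')/2$, with $G$ and $G'$ independent standard Gaussian matrices. Let $b$ be the first column of $G^\top G$ with its first entry replaced by zero, and define the unit vector
\[
w_j=\{(1,0,\dots,0)^\top+b/|b|\}/\sqrt2 .
\]
Decomposing $Gw_j$ along the first column of $G$ and orthogonally to it gives
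\[
2|Gw_j|^2=(\chi_N+\chi_{k-1})^2+\chi_{N-1}^2 ,
\]
for chi variables with the indicated degrees of freedom.

Since $w_j$ is a function of $G^\top G$, the vector $Gw_j$ is spherically distributed. Replacing its length by an independent chi variable with $N$ degrees of freedom, we can write $Gw_j=(1+\widehat s_j)\gamma$, where $\gamma\sim N(0,I_N)$. The vector $G'w_j$ is standard normal and independent of $\gamma$.

With probability tending to one, all $4J$ chi variables are within $n^{0.1}$ of the square roots of their degrees of freedom. By \eqref{eq:par}, we then have $\widehat s_j=(1/2+o(1))s_j$, uniformly in $j$. Moreover, by affine invariance and Lemma \ref{lem:pert}, the empirical law of the $N$ pairs of coordinates of $(\sqrt3\,Gw_j\pm G'w_j)/2$ is at expected $\dd$-distance at most $CN^{-1/2}=o(s_j)$ from $\Phi_{\widehat s_j}$.

Regard $w_j$ as an element of the span of $\{e_i:i\in B_j\}$, and put
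\[
u^*=e_1+2Ke_{\ell+1}+\sum_j\frac{\sqrt{k_j}}{t_j}\,w_j .
\]
Then $\Psi(u^*)\le C+C\sum_jk_j^{2m+1}/t_j^2\le C$, with $C$ independent of $M$ and $n$. On observations from $Q$, the direction $u^*$ acts as $e_1$. On observations from $H_j$ it produces the pairs just described, because $\ip{u^*}f=0$. By \eqref{eq:Phi}, with the remainder measured in $\dd$,
\[
P_n[u^*,u^*]=F+\frac\omega2\dot\Phi+o_P(\omega),\qquad F=\frac{N_0}nQ[e_1,e_1]+\Big(1-\frac{N_0}n\Big)\Phi_0 .
\]

The law $F$ is a scale mixture of $\Phi_0$ that gives weight at least $1-\varepsilon$ to the unit scale. Let $F^+$ be the same scale mixture of $\Phi_{\omega/2}$. Total variation is scale invariant, so \eqref{eq:Phi} gives
\[
\dd(P_n[u^*,u^*],F^+)\le C\varepsilon\omega+o_P(\omega)
\]
with an absolute constant $C$. By R3, $\rho(F^+)=1/2+3\omega/8+O(\omega^2)$. Both laws are within $2\varepsilon+o_P(1)$ of $\Phi_0$, so we may apply \eqref{eq:lip} with $\cK=\{\Phi_0\}$. If $\varepsilon$ is small enough, in terms of $T$ only, then $r_n(u^*,u^*)\ge1/2+\omega/4$ with probability tending to one. On that event,
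\begin{equation}\label{eq:star}
\wL(u^*,u^*)\ge\tfrac14+\tfrac14M\tau_n-C\tau_n ,
\end{equation}
with $C$ independent of $M$.

\emph{End of the construction.} For $M$ large, \eqref{eq:cone} and \eqref{eq:star} give \eqref{eq:mislead} with probability tending to one. The inequality persists for nearby samples, since the directions involved are bounded and \eqref{eq:lip} applies to all of them. Thus $Q'\in\cO_K$ for large $n$ in the subsequence. By \eqref{eq:par}, we can also make $Q'$ as close to $Q$ as we wish, keep the weight of the main component above $1-\varepsilon$, and ensure that $\sum_jp_jt_j^q\le2^{-K}$.

Fix such an $n$, and let $\ell'$ be the last index of $B_J$. Complete the step by adding independent $N(0,\beta_K^2)$ noise to coordinates $2,\dots,\ell'$ of both $X$ and $Y$, with $\beta_K>0$ small and $\ell'\beta_K^2\le2^{-K}$. All components are then nondegenerate on $\cH_{\ell'}^2$, as the next step requires.

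The limit law is a countable mixture of laws \eqref{eq:form} with all $b_j>0$. Its main component is elementary and has weight at least $1-\varepsilon$. Its $q$th moment is at most $C(1+\sum_K2^{-K})$. A component created at step $K$ has a marginal covariance that differs from that of the main component only in the positive definite block on $\cH_{\ell'}$. Lemma \ref{lem:member} shows that the limit belongs to $\cP_q$, and Lemma \ref{lem:glue} shows that the estimators fail at it.
\end{proof}

\end{document}
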